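# The generalized stable set problem for claw-free bidirected graphs: a short reduction to the undirected case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nakamura and Tamura showed that the generalized stable set problem can be solved in polynomial time for claw-free bidirected graphs, that is, for simple transitive bidirected graphs whose underlying graphs are claw-free. Their proof extends Minty's augmenting path algorithm. We give a short proof that transforms the problem into a single maximum weight stable set problem on a claw-free undirected graph. The polynomial solvability of that classical problem is the only result we assume.

## 1 Introduction

A *stable set* of an undirected graph is a set of pairwise nonadjacent vertices, and a *clique* is a possibly empty set of pairwise adjacent vertices. For vertex weights $w$, the *maximum weight stable set problem* (MWSSP) asks for a stable set $S$ with $w(S)=\sum_{v\in S}w_v$ as large as possible. Each edge forbids two 0–1 variables from both being 1. If the other pairs of values may be forbidden too, we get the *generalized stable set problem* (GSSP):

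$$
\text{[GSSP]}\quad \text{maximize } w\cdot x \text{ over } x\in\{0,1\}^V \text{ subject to }\quad
\begin{array}{ll}
x_u+x_v\le 1 & \text{for each } (+,+)\text{-edge } (u,v),\\
x_u+x_v\ge 1 & \text{for each } (-,-)\text{-edge } (u,v),\\
x_u\le x_v & \text{for each } (+,-)\text{-edge } (u,v).
\end{array}
$$

The edges here belong to a *bidirected graph* $G=(V,E)$, a graph in which every edge carries a sign at each of its two ends. The weights are arbitrary rationals (or reals, if we count arithmetic operations). A set $X\subseteq V$ whose incidence vector is feasible is a *solution* of $G$.

We call $G$ *simple* if it has neither loops nor parallel edges. We call it *transitive* if any two edges $(u,v)$ and $(v,z)$ with different signs at $v$ are accompanied by an edge $(u,z)$ having the sign of the first at $u$ and the sign of the second at $z$. This normal form goes back to Johnson and Padberg [3]. Forgetting the signs gives the *underlying graph* $\underline G$, to which adjacency, distance, cliques and stable sets always refer. A *claw* $(v;a,b,z)$ consists of a vertex $v$ and three distinct, pairwise nonadjacent neighbors $a,b,z$. As in [5], $G$ is *claw-free* if it is simple and transitive and $\underline G$ has no claw.

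Although the MWSSP is NP-hard, Minty [4] found a polynomial algorithm for claw-free graphs. Nakamura and Tamura [7] later corrected its weighted version, and Faenza, Oriolo and Stauffer [2] gave a different and faster algorithm.

**Theorem 1.1 ([4, 7]).** *A maximum weight stable set of a vertex-weighted claw-free undirected graph can be found in polynomial time.*

Nakamura and Tamura [5, 6] extended this to the GSSP for claw-free bidirected graphs. They pointed out that the known transformations from the GSSP to the MWSSP [9, 10] can create claws, so they generalized Minty's algorithm itself. Their proof, the only earlier one we know of, traces Pareto-optimal solutions by fractional programming. It treats small augmenting cycles, families of large augmenting cycles and augmenting paths separately, and it distributes "induced weights" so that matching computations can account for them.

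Our purpose is to prove their theorem by a transformation that does preserve claw-freeness. Theorem 1.1 is then applied once, as a black box, and none of the above machinery is needed. Section 2 represents solutions by stable sets. Section 3 shows that the objective becomes linear, apart from nonnegative penalties on certain very restricted pairs of vertices. Section 4 absorbs these penalties by copying vertices.

## 2 Solutions and stable sets of bidirected graphs

Let $G=(V,E)$ be simple and transitive. Substituting $1-x_v$ for $x_v$ reverses all the signs at $v$, negates $w_v$, and shifts the objective by a constant. This *reflection* preserves simplicity, transitivity and the underlying graph. We may therefore assume from now on that

$$w\ge 0.$$

Let $N^+(v)$ and $N^-(v)$ be the sets of neighbors joined to $v$ by an edge whose sign **at $v$** is plus and minus, respectively. Put $N^-[v]=N^-(v)\cup\{v\}$. Transitivity gives the first of the following facts, and the second follows from it.

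**(T1)** If an edge $(u,v)$ has sign $\sigma$ at $u$ and sign $\tau$ at $v$, then $N^{-\sigma}(u)\subseteq N^{\tau}(v)$.

**(T2)** Every vertex of $N^+(v)$ is adjacent to every vertex of $N^-[v]$.

Call $X\subseteq V$ a *packing* if no $(+,+)$-edge has both ends in $X$. Every solution is a packing. The following partial converse is essentially the idea behind Sewell's transformation [9].

**Lemma 2.1.** *Every inclusionwise maximal packing $X$ is a solution.*

*Proof.* We must check the edges $(u,v)$ with a minus sign at $v$. Such an edge is satisfied if $v\in X$, so let $v\notin X$. By maximality there is a $(+,+)$-edge $(v,z)$ with $z\in X$. Transitivity gives an edge $(u,z)$ with a plus sign at $z$ and the same sign at $u$ as $(u,v)$.

If that sign is plus, then $u\notin X$, because $X$ is a packing. This shows that all $(+,-)$-edges are satisfied. If it is minus, then $(z,u)$ is a $(+,-)$-edge, so $u\in X$ by what we have just shown. Thus the $(-,-)$-edges are satisfied too. ∎

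Since $w\ge0$, it suffices to find a packing of maximum weight. Theorem 1.1 does not apply to this problem directly. For example, the transitive closure of $x_1\le x_2\le x_3$, $x_3+x_4\le1$ has underlying graph $K_4$, but its $(+,+)$-edges form a claw. We therefore describe packings by stable sets of $\underline G$. Let

$$D=\{v\in V\mid N^+(v)\text{ is a clique and }N^-(v)\text{ is not a clique}\},$$

and for a stable set $S$ define

$$X(S)=\{v\in V\setminus D\mid S\cap N^-[v]\ne\emptyset\}\ \cup\ \{v\in D\mid S\cap N^+(v)=\emptyset\}.$$

This is a variant of the map $\mathrm{ex}(\cdot)$ of [5]. The point of the change is that the membership of $v$ is decided by looking at a clique whenever one of $N^-[v]$ and $N^+(v)$ is a clique. By (T2), $S$ cannot meet both of these sets, so every vertex $v$ satisfies

$$S\cap N^-[v]\neq\emptyset\quad\Longrightarrow\quad v\in X(S)\quad\Longrightarrow\quad S\cap N^+(v)=\emptyset. \tag{1}$$

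**Lemma 2.2.** *For every stable set $S$, the set $X(S)$ is a packing.*

*Proof.* Suppose that a $(+,+)$-edge joins $u,v\in X(S)$. Then $N^-[u]\subseteq N^+(v)$ by (T1), so $S\cap N^-[u]=\emptyset$ by (1). As $u\in X(S)$, this forces $u\in D$. By symmetry $v\in D$. But then the clique $N^+(v)$ contains $N^-(u)$, which is not a clique, a contradiction. ∎

**Lemma 2.3.** *Every packing $Y$ is contained in $X(S)$ for some stable set $S$.*

*Proof.* Scan the vertices $v\in Y$ in nonincreasing order of $|N^+(v)|$, and put $v$ into $S$ if none of its neighbors is already there. By (1), it is enough to show that $S$ meets $N^-[v]$ for each $v\in Y$. This is clear if $v\in S$. Otherwise $v$ has a neighbor $s\in S$ that was scanned earlier.

Suppose that the edge $(s,v)$ has a plus sign at $v$. Since $Y$ is a packing, its sign at $s$ is minus, so $N^+(s)\subseteq N^+(v)$ by (T1). The inclusion is strict because $s\in N^+(v)$. This contradicts the order of the scan. Hence $s\in N^-(v)$. ∎

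Consequently, if $S$ maximizes $w(X(S))$ over all stable sets, then $X(S)$ is a packing of maximum weight, and any maximal packing containing it is an optimal solution of the GSSP.

## 3 The basic idea: hubs and linked pairs

From now on $G$ is claw-free. A vertex $v$ is a *hub* if neither $N^+(v)$ nor $N^-(v)$ is a clique. A pair $\{a,b\}$ of distinct nonadjacent vertices is *linked* if $\{a,b\}\subseteq N^-(v)$ for some hub $v$. For a vertex $a$ and a linked pair $\{a,b\}$, put

$$
c(a)=\sum_{v\notin D:\ a\in N^-[v]}w_v\ -\sum_{v\in D:\ a\in N^+(v)}w_v,
\qquad
q(a,b)=\sum_{\text{hubs } v:\ a,b\in N^-(v)}w_v .
$$

Note that $q\ge 0$. For a stable set $S$, put

$$f(S)=\sum_{a\in S}c(a)\ -\sum_{\text{linked }\{a,b\}\subseteq S}q(a,b).$$

**Lemma 3.1.** *Every stable set $S$ satisfies $w(X(S))=w(D)+f(S)$.*

*Proof.* If $v\in D$, then $N^+(v)$ is a clique, so the indicator of $v\in X(S)$ equals $1-|S\cap N^+(v)|$.

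If $v\notin D$, let $k=|S\cap N^-[v]|$. Claw-freeness gives $k\le2$, so the indicator equals $k-\binom k2$. Here $\binom k2$ counts the pairs of $S$ inside $N^-(v)$. Such a pair can exist only if $N^-(v)$ is not a clique, which for $v\notin D$ means that $v$ is a hub.

Multiply these indicators by $w_v$ and sum over $v$. ∎

It remains to maximize $f$. What makes this possible is the following property of hubs.

**Lemma 3.2.** *Let $a$ and $b$ be distinct nonadjacent neighbors of a hub $v$. Then every vertex $z$ at distance at most two from $v$ is equal or adjacent to $a$ or $b$.*

*Proof.* This is clear if $z=v$. If $z$ is a neighbor of $v$, it holds because $(v;a,b,z)$ is not a claw. Let $z$ be at distance two.

By (T2), $a$ and $b$ lie in the same one of the sets $N^+(v)$ and $N^-(v)$. Call this set $A$ and the other one $B$. As $v$ is a hub, $B$ contains two nonadjacent vertices $p,p'$. If $z$ had no neighbor in $B$, it would have a neighbor $t\in A$, and $(t;p,p',z)$ would be a claw by (T2). So $z$ has a neighbor $y\in B$. By (T2), $y$ is adjacent to $a$ and $b$. Since $(y;a,b,z)$ is not a claw, $z$ is adjacent to $a$ or $b$. ∎

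**Lemma 3.3.**

(a) *The linked pairs contained in a stable set are pairwise disjoint.*

(b) *If $\{a,b\}$ is linked, then the neighbors of $a$ that are not adjacent to $b$ form a clique.*

*Proof.* Let $\{a,b\}$ be linked, and let $v$ be a hub with $a,b\in N^-(v)$.

(a) Suppose that $\{a,b,b'\}$ is a stable set of size three and that $a,b'\in N^-(u)$ for a hub $u$. Lemma 3.2, applied to $u$ and its neighbors $a,b'$, shows that $b$ is at distance at least three from $u$. Choose two nonadjacent vertices $p,p'\in N^+(v)$. By (T2), both are adjacent to $a$ and to $b$. Being neighbors of $b$, they are neither equal nor adjacent to $u$. Hence $(a;p,p',u)$ is a claw, a contradiction.

(b) Suppose that $y$ and $z$ are distinct nonadjacent neighbors of $a$, neither adjacent to $b$. They differ from $b$ and from $v$. Since $(a;v,y,z)$ is not a claw, we may assume that $y$ is adjacent to $v$. Then $y$ and $b$ are nonadjacent neighbors of $v$. The vertex $z$ is within distance two of $v$, but is neither equal nor adjacent to $y$ or $b$. This contradicts Lemma 3.2. ∎

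## 4 Finding an optimal solution

We construct an undirected graph $\hat G$ with weights $\hat w$. Each vertex $a\in V$ has the following *copies* in $\hat G$:

- a copy $[a,a]$, of weight $c(a)$;
- for each linked pair $\{a,b\}$, a copy $[a,b]$, of weight $c(a)-q(a,b)/2$.

The edges of $\hat G$ are exactly these:

- any two copies of the same vertex are adjacent;
- if $a$ and $b$ are adjacent in $G$, every copy of $a$ is adjacent to every copy of $b$;
- if $\{a,b\}$ is linked, every copy of $a$ is adjacent to every copy of $b$, except that $[a,b]$ is not adjacent to $[b,a]$.

Thus a stable set can use both members of a linked pair only through the two copies that pay its penalty. Let $\pi$ send each copy of $a$ to $a$. With $n=|V|$, the graph $\hat G$ has at most $n^2$ vertices.

Gadgets of this kind are known. Our construction resembles the thickenings of Chudnovsky and Seymour [1] and the vertex duplication by which Thomassé, Trotignon and Vušković [11] encode a weight on a pair; see also [8] for related reductions in claw-free graphs. The special pairs in [1, 11] are disjoint. Linked pairs may overlap, so we verify the required properties directly.

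The whole algorithm is as follows.

**(0)** Reflect $G$ at the vertices of negative weight.

**(1)** Compute $D$, the hubs, $c$ and $q$, and construct $(\hat G,\hat w)$.

**(2)** Find a maximum weight stable set $\hat S$ of $\hat G$.

**(3)** Extend $X(\pi(\hat S))$ greedily to a maximal packing, undo the reflections, and output the result.

**Theorem 4.1.** *For a claw-free bidirected graph $G$ with weights $w\ge0$,*

(a) *$\hat G$ is claw-free;*

(b) *if $\hat S$ is a maximum weight stable set of $\hat G$, then $\pi(\hat S)$ is a stable set of $G$ that maximizes $f$.*

By (a) and Theorem 1.1, step (2) takes polynomial time, and the other steps clearly do. By (b) and Lemma 3.1, the set $S=\pi(\hat S)$ maximizes $w(X(S))$, so the output is optimal by Lemmas 2.1–2.3. This gives the theorem of Nakamura and Tamura.

**Theorem 4.2.** *For every claw-free bidirected graph and every weight vector, an optimal solution of the GSSP can be found in polynomial time.*

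*Proof of Theorem 4.1.* By the first two rules for edges, $\pi$ maps each stable set of $\hat G$ one-to-one onto a stable set of $G$.

(a) Suppose that $\hat G$ has a claw whose center is a copy of $a$ and whose leaves are copies of $b_1,b_2,b_3$. Then $\{b_1,b_2,b_3\}$ is a stable set of size three, and $a$ is equal, adjacent or linked to each $b_i$.

If $a$ were one of the $b_i$, it would be linked to the other two, contrary to Lemma 3.3(a). So $a$ is adjacent or linked to each $b_i$. Since $G$ has no claw, $a$ is linked to one of them, say $b_1$. It cannot also be linked to $b_j$ with $j\in\{2,3\}$, for then the stable set $\{a,b_1,b_j\}$ would violate Lemma 3.3(a). Hence $b_2$ and $b_3$ are nonadjacent neighbors of $a$, neither adjacent to $b_1$. This contradicts Lemma 3.3(b).

(b) Let $S=\pi(\hat S)$. For every linked pair $\{a,b\}\subseteq S$, the third rule for edges forces $[a,b],[b,a]\in\hat S$. Since $q\ge0$, it follows that $\hat w(\hat S)\le f(S)$.

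Conversely, let $T$ be any stable set of $G$. For each $a\in T$, choose the copy $[a,b]$ if $a$ is linked to some $b\in T$, and choose $[a,a]$ otherwise. This is well defined by Lemma 3.3(a). The chosen copies form a stable set of $\hat G$ of weight exactly $f(T)$. Therefore $f(T)\le\hat w(\hat S)\le f(S)$. ∎

The proof of Theorem 4.2 is now complete. The same lemmas also give an explicit running time.

**Remark 4.3.** At most $3n$ vertices of $\hat G$ are needed. For each hub $v$, mark one linked pair in $N^-(v)$ on which $f$ is largest. Suppose that a maximizer $T$ of $f$ contains an unmarked linked pair $P$. Take a hub $v$ with $P\subseteq N^-(v)$, let $P'$ be the pair marked for $v$, and put $R=T\setminus P$. By Lemma 3.2, every vertex of $R$ is at distance at least three from $v$. So $R$ is disjoint from $P'$, and $R\cup P'$ is stable. By Lemma 3.3(a), no linked pair joins $R$ to $P$ or to $P'$, and hence

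$$f(T)=f(R)+f(P)\le f(R)+f(P')=f(R\cup P').$$

The exchange reduces the number of unmarked linked pairs, so some maximizer contains none. In step (2) we may therefore keep only the copies $[a,a]$ and the two copies belonging to each marked pair. The algorithm of [2] takes $O(k(m+k\log k))$ time on a claw-free graph with $k$ vertices and $m$ edges, and the other steps take $O(n^3)$ operations when implemented directly. Thus the GSSP for a claw-free bidirected graph on $n$ vertices can be solved with $O(n^3)$ arithmetic operations.
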